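# Which Kernels Admit Quasi-Linear Gaussian Process Likelihoods? A Conditional Dichotomy in the Plane at Fixed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical matrices evaluate the log likelihood of a Gaussian process (GP) quickly for some kernels and break down for others, notably those built on the $\ell_1$ distance. We locate the boundary for $n$ arbitrary nodes in a square, at fixed noise and accuracy $n^{-c}$. We consider positive definite Lipschitz kernels $\varphi(\|x-x'\|)$ whose profile and norm are efficiently computable and analytic apart from isolated power-type singularities. If the kernel is real analytic off the diagonal, a deterministic algorithm computes the likelihood in $n\log^{O(1)}n$ time for every $c$. Otherwise, on a large enough square, likelihood evaluation detects directed cycles of any fixed length. Under the $k$-Cycle Hypothesis, no exponent below two is then possible for all $c$. The second case includes the spherical and Wendland kernels. For $\exp(-\|x-x'\|_p)$, under the same hypothesis, the optimal exponent is one if $p$ is an even integer and two otherwise.

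**Key words.** Gaussian process, hierarchical matrices, log determinant, Sherman–Morrison–Woodbury formula, fine-grained complexity

**AMS subject classifications.** 65F05, 65F40, 65F55, 60G15, 68Q17

## 1. Introduction

### 1.1. Motivation and background

Let $x_1,\dots,x_n\in\mathbb R^2$ be nodes with observations $y\in\mathbb R^n$. Let $\kappa$ be a covariance kernel and $K_{ij}=\kappa(x_i,x_j)$. GP training repeatedly evaluates

$$\mathcal L=-\tfrac12\,y^TA^{-1}y-\tfrac12\log\det A-\tfrac n2\log 2\pi,\qquad A=K+\sigma^2I .$$

Keshavarzzadeh, Zhe, Kirby and Narayan [16] approximate $\mathcal L$ by permuting the nodes, compressing off-diagonal blocks and applying the Sherman–Morrison–Woodbury (SMW) formula recursively. In their experiments on the unit square, permutation lowers the ranks for the squared exponential and exponential kernels. It has no effect for a kernel based on the $\ell_1$ distance, and they name the range of admissible kernels as a limitation.

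A large rank rules out only one matrix format. The kernel $\exp(-\|x-x'\|_1)$, for instance, has exact $O(n\log n)$ matrix-vector products [17]. We therefore ask for which kernels *any* algorithm can evaluate $\mathcal L$ accurately in quasi-linear time. Two lines of work bear on this question.

**Fast likelihood evaluation:** Hierarchical GP solvers [3, 13, 16] are quasi-linear when their off-diagonal ranks stay small. In the plane these ranks generally grow, and the skeletonization method of [19] costs about $n^{3/2}$. Schäfer, Sullivan and Owhadi [21] prove quasi-linear bounds for Green's functions of elliptic operators on homogeneously distributed nodes. Angleitner, Faustmann and Melenk [5] prove that inverses have hierarchical approximations when the kernel is a fundamental solution of such an operator. Our algorithm needs neither an elliptic operator nor a condition on the nodes. It relies on the noise instead.

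**Lower bounds:** The quadratic lower bounds for kernel computations in [1, 7] let the dimension grow with $n$. Musco et al. [20] reduce triangle detection to accurate log determinants of general matrices by expanding in traces of powers. Dudek and Gawrychowski [11] relate four-cycles to patterns in planar point sets by representing edges as points. We borrow both ideas. Here the kernel and noise are fixed, so a graph must be encoded by node positions alone, through a singularity that may be arbitrarily weak.

### 1.2. Contributions of this paper

1. We give a deterministic algorithm for correlation kernels that satisfy a Lipschitz-type analyticity bound with constant $\lambda$ (Assumption 2.1). For arbitrary planar nodes it computes $A^{-1}y$, $\log\det A$ and $\mathcal L$ in time $n(1+\lambda/\sigma^2)$ times a polylogarithm (Theorem 4.1). Stationarity is not required.
2. We prove a converse for the radial kernels of Definition 5.1. Any failure of analyticity off the diagonal makes $\mathcal L$, on a large enough square, as hard as detecting cycles in sparse graphs. Under the $k$-Cycle Hypothesis this gives a dichotomy (Theorem 5.5). A single singular direction of the norm suffices.
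3. For $\exp(-\|x-x'\|_p/\ell)$ at fixed noise we give matching upper bounds, which determine the exponent under that hypothesis (Corollary 5.6).

**Limitations of the approach:** The reduction is unconditional, but the resulting time bound rests on an unproved hypothesis. It concerns accuracy $n^{-c}$ for large $c$. It thus excludes truly subquadratic methods whose cost is polylogarithmic in the inverse tolerance, and says nothing about estimates with a few digits. Our algorithm is polynomial in $1/\sigma$, and its logarithmic factors are large. We report no experiments.

The paper is organized as follows. **Matrix partitioning:** Section 2 builds a tree adapted to the noise level. **Low-rank approximation:** Section 3 eliminates the interactions that are weaker than the noise. **SMW computations:** Section 4 factorizes what remains. **Classification:** Section 5 proves the lower bound and the dichotomy, with two proofs deferred to the appendix.

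## 2. Hierarchical decomposition

### 2.1. Notation and setup

We write $|x|$ for the maximum norm, which is also used for distances between sets. The spectral and Euclidean norms are $\|\cdot\|_2$, and $\#$ denotes cardinality. Time is measured on a word RAM. A number or function is *efficiently computable* if $b$ digits of it can be obtained in time $b^{O(1)}$. Throughout, $y\in[-1,1]^n$.

In Sections 2–4 the nodes lie in $[0,\frac12)^2$ and the following holds.

**Assumption 2.1.** The kernel $\kappa$ is positive semidefinite and efficiently computable on $[-1,1]^2$, with $\kappa(x,x)=1$. There are $c_0>0$ and $\lambda\ge1$ such that, for all $x\ne x'$, it extends holomorphically to

$$\{(z,z')\in\mathbb C^4:\ |z-x|,\,|z'-x'|<c_0|x-x'|\}$$

and satisfies $|\kappa-1|\le\lambda|x-x'|$ there.

For a tolerance $\varepsilon\in(0,1)$ and a large constant $C_0$, put

$$L=\big\lceil C_0\log_2\big(n\lambda(\sigma+\sigma^{-1})/\varepsilon\big)\big\rceil,\qquad \Lambda=72L,\qquad \tau=\frac{\sigma^2}{5\lambda L}.$$

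Input numbers have $O(L)$ bits. The notation $\tilde O$ hides factors $L^{O(1)}$ and constants depending on $c_0$.

### 2.2. Matrix partitioning

The root box is $[0,1)^2-\zeta$, where the coordinates of the shift $\zeta\in[0,\frac12)^2$ are multiples of $2^{-L}$. Repeated quartering gives boxes of side $2^{-l}$ at levels $l=0,\dots,L$.

For a box $b$ of side $h$, let $\nu(b)$ count the nodes in the concentric square of side $(2\Lambda+1)h$. Call $b$ *heavy* if $h\nu(b)>\tau$, and *light* otherwise. This compares the strength of the interactions at scale $h$ with the noise.

The parent of a heavy box is heavy, and all level-$L$ boxes are light. The *tree boxes* are the root and the children of heavy boxes. The light tree boxes are the *leaves*. They tile the root, and every light box lies in a leaf. We store only boxes that contain nodes, so the tree is built in time $\tilde O(n)$.

**Lemma 2.2 (grading).** Every leaf within distance $\Lambda h/3$ of a leaf of side $h$ has side in $[h/2,2h]$.

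*Proof.* Otherwise there are leaves $b_1,b_2$, of sides $h_1$ and $h_2\ge4h_1$, at distance at most $\Lambda h_2/3$. The parent of $b_1$ is heavy. Each node counted for this parent is within $2(\Lambda+1)h_1+\Lambda h_2/3<\Lambda h_2$ of $b_2$. So $b_2$ is heavy, a contradiction. ∎

The *front* $F(Q)$ of a tree box $Q$ is the set of nonempty tree boxes $b\subseteq Q$ with $\operatorname{dist}(b,\partial Q)\le\Lambda\operatorname{side}(b)$. For the root we set $F=\emptyset$. We bound the fronts by shifting the grid, a device taken from [6].

**Lemma 2.3 (front sizes).** In time $\tilde O(n)$ one can find $\zeta$ such that $\sum_Q(\#F(Q))^3=\tilde O(n\lambda/\sigma^2)$.

*Proof.* Let $Q$ have side $H\le\frac12$, and let $f(Q,h)$ count the boxes of side $h$ in $F(Q)$. Clearly $f(Q,h)=O(\Lambda H/h)$.

Let $n(Q,h)$ count the nodes within $4\Lambda h$ of $\partial Q$. Each box counted by $f(Q,h)$ has a heavy parent, which counts more than $\tau/(2h)$ of these nodes. A node is counted for $O(\Lambda^2)$ boxes. Hence $f(Q,h)=O(\Lambda^2h\,n(Q,h)/\tau)$.

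Using the first bound twice and the second once gives

$$f(Q,h)^3=O\!\left(\frac{\Lambda^4H^2}{\tau h}\,n(Q,h)\right).$$

Let $m(H,h)$ count the node coordinates within $4\Lambda h$ of a corresponding grid line of spacing $H$. Summing over all $Q$ of side $H$, we have $\sum_Qn(Q,h)=O(\Lambda^2m(H,h))$. Therefore

$$\sum_Q(\#F(Q))^3=\tilde O\Big(\tau^{-1}\sum_{h\le H}\frac{H^2}{h}\,m(H,h)\Big).$$

For uniformly random $\zeta$ we have $\mathbb E\,m(H,h)\le18\Lambda nh/H$, so the last sum has expectation $\tilde O(n)$. Fix the bits of $\zeta$ one at a time without increasing its conditional expectation. Each conditional expectation is a weighted sum of $\tilde O(n)$ probabilities that a term of an arithmetic progression falls in an interval modulo $H$. It is computable in time $\tilde O(n)$. ∎

## 3. Low-rank matrix approximation

### 3.1. Coarse and fine interactions

Two boxes of side $h$ *interact* if their closures are disjoint and the closures of their parents meet. Their points are then at distance between $h$ and $4h$. Each box has at most 27 partners. A pair of nodes lies either in exactly one interacting pair of boxes, or in equal or touching boxes of level $L$.

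On an interacting pair, $\kappa-1$ is holomorphic and bounded by $4\lambda h$ in a complex neighborhood of width $c_0h$. As in [12], tensor Chebyshev interpolation of degree $q=O(L)$ approximates it within $\lambda h2^{-L}$. Let $\hat K_{ij}$ be one plus this interpolant, and let $\hat K_{ij}=1$ for the remaining pairs. Then

$$\|K-\hat K\|_2\le2n\lambda2^{-L}.\tag{3.1}$$

Let $U_b$ hold the values of the $(q+1)^2$ Chebyshev polynomials of $b$ at its nodes. Each interpolated block has the form $U_bC_{bb'}U_{b'}^T$, so $\hat K$ can be applied in time $\tilde O(n)$.

Call an interacting pair *coarse* if both boxes are tree boxes, and *fine* otherwise. Write

$$B:=\hat K/\sigma^2=G+E,$$

where $G$ contains the constant matrix and the coarse blocks, and $E$ contains the fine blocks.

For each leaf $b$, a thin QR factorization of $U_b$ gives a matrix $\Psi_b$ with at most $(q+1)^2$ orthonormal columns whose range contains that of $U_b$. Put $\Psi=\operatorname{diag}(\Psi_b)$ and $\Pi=I-\Psi\Psi^T$.

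**Lemma 3.1.**

(i) $\Pi G=G\Pi=0$.

(ii) $\|E\|_2\le\frac12$.

(iii) A product of at most $2L+1$ factors from $\{E,\Pi\}$ maps vectors supported in a leaf of side $h$ to vectors supported within $\Lambda h/3$ of that leaf. It can be applied to all columns of $\Psi$ in total time $\tilde O(n)$.

*Proof.* (i) The columns of the symmetric matrix $G$ are polynomials of degree at most $q$ in each variable on every leaf.

(ii) Suppose node $i$ belongs to a fine pair of side $h$. One box of that pair has a light parent. All partners of $i$ at this level lie within $8h$ of that parent, so there are at most $\tau/(2h)$ of them. Each entry is at most $5\lambda h/\sigma^2$ in modulus. Summing over levels bounds every absolute row sum by $5\lambda L\tau/(2\sigma^2)=\frac12$.

(iii) Let two nodes lie in the two boxes of a fine pair of side $h_0$. One of them lies in a leaf of side at least $2h_0$. By Lemma 2.2, both lie in leaves of side at least $h_0$. Their distance is thus at most four times the side of either leaf.

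Within $\Lambda h/3$ of the starting leaf, all leaves have side at most $2h$. Each factor therefore extends the support by at most $8h$, and $8(2L+1)h\le\Lambda h/3$.

The cost for one column is $\tilde O(1)$ per node of this neighborhood. By Lemma 2.2, each node lies in the neighborhoods of $O(\Lambda^2)$ leaves. ∎

### 3.2. Eliminating the fine space

Separating piecewise polynomials from their orthogonal complement is familiar from multilevel kriging [8]. Here the leaves were chosen so that the complement can be eliminated by a Neumann series.

**Lemma 3.2.** Let $B$ be any symmetric matrix with $I+B\succ0$. Let $\Psi$ have orthonormal columns, let $\Pi=I-\Psi\Psi^T$, and suppose $\|\Pi B\Pi\|_2\le\frac12$. Define

$$S=I+\sum_{j\ge0}\Psi^TB(-\Pi B)^j\Psi,\qquad R=\sum_{j\ge0}(-\Pi B)^j\Pi .$$

Then

$$\log\det(I+B)=\log\det S+\sum_{j\ge1}\frac{(-1)^{j-1}}j\operatorname{tr}\big((\Pi B)^j\big),\tag{3.2}$$

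$$(I+B)^{-1}=R+(I-RB)\,\Psi S^{-1}\Psi^T(I-BR).\tag{3.3}$$

The spectrum of $S$ lies between the extreme eigenvalues of $I+B$. Truncating any of the three series after $j=L$ changes it by at most $(n+2\|B\|_2^2)2^{-L}$.

*Proof.* Complete $\Psi$ to an orthogonal matrix $[\Psi\ \Phi]$. The block $I+\Phi^TB\Phi$ is within $\frac12$ of the identity, so the series for its inverse and logarithm converge geometrically. We have $R=\Phi(I+\Phi^TB\Phi)^{-1}\Phi^T$, and $S$ is the Schur complement of this block. Block elimination gives both identities, as well as $S^{-1}=\Psi^T(I+B)^{-1}\Psi$. ∎

For our matrix, $\Pi B=\Pi E$, and the truncated Schur complement is

$$\hat S=\Psi^TG\Psi+N,\qquad N=I+\sum_{j=0}^L\Psi^TE(-\Pi E)^j\Psi .$$

By Lemma 3.1(iii), the symmetric matrix $N$ is computed in time $\tilde O(n)$. It couples two leaves only if their distance is at most $\Lambda/3$ times the smaller side.

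**Lemma 3.3.** The traces $\operatorname{tr}((\Pi E)^j)$, $j\le L$, can be computed in time $\tilde O(n)$.

*Proof.* Telescoping gives

$$\operatorname{tr}\big((\Pi E)^j\big)=\operatorname{tr}(E^j)-\sum_{i=0}^{j-1}\operatorname{tr}\big(\Psi^TE^{j-i}(\Pi E)^i\Psi\big).\tag{3.4}$$

The sum is covered by Lemma 3.1(iii).

For $\operatorname{tr}(E^j)$, write the level-$l$ part of $E$ as $U_lC_lU_l^T$. Here $U_l=\operatorname{diag}(U_b)$ over the boxes of that level, and $C_l$ has $O(1)$ blocks per row. Let $E_l$ be the sum of the parts of levels $l,\dots,L$, with $E_{L+1}=0$. Telescoping again,

$$\operatorname{tr}(E_l^j)-\operatorname{tr}(E_{l+1}^j)=\sum_{i=0}^{j-1}\operatorname{tr}\big(C_lU_l^TE_{l+1}^{\,j-1-i}E_l^{\,i}U_l\big).$$

Each factor $E_l$ or $E_{l+1}$ extends supports by at most $4\cdot2^{-l}$. When the product is applied to the columns of $U_l$, each node is therefore reached from $O(L^2)$ boxes. Each term costs $\tilde O(n)$, and we sum over $l$. ∎

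## 4. SMW computations and GP approximation

### 4.1. SMW computations for the linear solve and determinant

We factorize $\hat S$ by an SMW recursion with nested bases, in the manner of [18]. Let $\hat S_Q$ be the principal submatrix belonging to the leaves inside a tree box $Q$.

To a leaf $b$ associate the unit vectors of its coordinates in $\hat S$. To a heavy box $b$ associate the columns of $\Psi^TU_b$, with $U_b$ padded by zeros. Let $V_Q$ collect the vectors associated with all $b\in F(Q)$.

Let $Q$ be heavy with children $Q_i$, and put $V=\operatorname{diag}(V_{Q_i})$. Then

$$V_Q=VT_Q,\qquad \hat S_Q=\operatorname{diag}(\hat S_{Q_i})+VM_QV^T,\tag{4.1}$$

with $M_Q$ symmetric and each entry of $T_Q$ and $M_Q$ available in time $\tilde O(1)$.

For the first identity, each member of $F(Q)$ other than $Q$ lies in some $F(Q_i)$, and polynomials on $Q$ restrict to polynomials on $Q_i\in F(Q_i)$. For the second, different children are coupled only by the constant matrix, by coarse blocks and by blocks of $N$. The constant is represented on the boxes $Q_i$. In the other two cases, both boxes are within $\Lambda$ times their side of the boundary of the child containing them, so they belong to the fronts.

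To solve $\hat Sx=w$, define

$$Y_Q=V_Q^T\hat S_Q^{-1}V_Q,\qquad g_Q=V_Q^T\hat S_Q^{-1}w_Q .$$

At a leaf these are computed directly. At a heavy box, put $Y=\operatorname{diag}(Y_{Q_i})$, stack the $g_{Q_i}$ into $g$, and let $X=I+M_QY$. The SMW formula gives

$$\det\hat S_Q=\det X\prod_i\det\hat S_{Q_i},\qquad Y_Q=T_Q^TYX^{-1}T_Q,\qquad g_Q=T_Q^TX^{-T}g .$$

A downward pass recovers $x$ from

$$\hat S_Q^{-1}(w_Q-V_Qz)=\operatorname{diag}(\hat S_{Q_i})^{-1}(w_Q-Vz'),\qquad z'=X^{-1}(T_Qz+M_Qg),$$

starting with the empty vector $z$ at the root.

### 4.2. Error estimate

Put $\Theta=n\lambda(\sigma+\sigma^{-1})$. The errors in (3.1) and Lemma 3.2 are at most $\Theta^{O(1)}2^{-L}$. Thus $I+B$, $\hat S$ and every $\hat S_Q$ have spectrum in $[\frac14,\,2+n/\sigma^2]$.

A symmetric perturbation of norm $\eta\le\frac18$ changes the inverse of such a matrix by at most $32\eta$, and its log determinant by at most $8n\eta$. In exact arithmetic, the truncated formulas (3.2) and (3.3) therefore give $A^{-1}y$, $\log\det A$ and $\mathcal L$ within $\Theta^{O(1)}2^{-L}\le\varepsilon/2$.

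For rounding errors, note that

$$X^{-1}=I-M_QV^T\hat S_Q^{-1}V .$$

Hence all matrices that are formed or inverted, and the inverses used, have norm $2^{L^{O(1)}}$. Apart from the construction of $\Psi$, the algorithm consists of $L^{O(1)}$ successive stages of matrix sums, products, inversions and log determinants. With Householder QR for the last two, each stage magnifies errors by at most $2^{L^{O(1)}}$. The backward error in computing $\Psi_b$ amounts to a perturbation of $G$ of the order of the rounding unit, up to the same factor. Arithmetic with $L^{O(1)}$ bits therefore suffices.

### 4.3. Cost estimate

**Theorem 4.1.** Under Assumption 2.1, for any $n$ nodes in $[0,\frac12)^2$ and any $\sigma>0$, a deterministic algorithm computes $A^{-1}y$, $\log\det A$ and $\mathcal L$ within $\varepsilon$ in time

$$n\,(1+\lambda/\sigma^2)\,\log^{O(1)}\!\big(n\lambda(\sigma+\sigma^{-1})/\varepsilon\big).$$

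*Proof.* Accuracy was established in Section 4.2. The tree, the interpolants, $\Psi$, $N$, the traces, and the products with $B$ and the truncated $R$ cost $\tilde O(n)$. The work at a heavy box is $\tilde O(\sum_i(\#F(Q_i))^3)$, and the work at a leaf is $\tilde O(1)$. Lemma 2.3 bounds the total. ∎

## 5. Lower bound and classification

### 5.1. Tame kernels

From now on $\sigma>0$ is a fixed rational number and the nodes lie in a fixed square $\Omega$.

A continuous function $f$ on an interval is *tame* if, at every point $t_0$ and on each available side,

$$f(t_0\pm t)=F(t^{a_1},\dots,t^{a_d})\qquad\text{for small }t>0,$$

where $a_i>0$ and $F$ is a convergent power series. The series and the exponents may depend on the point and the side.

**Definition 5.1.** A *tame kernel* is a nonconstant positive semidefinite kernel $\kappa(x,x')=\varphi(\|x-x'\|)$ on $\mathbb R^2$ such that:

- $\varphi$ is tame and Lipschitz on $[0,\infty)$, with $\varphi(0)=1$;
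- $t\mapsto\|v+tw\|$ is tame for every basis $v,w$;
- $\varphi$, the norm and the locations of their singularities are efficiently computable.

All $\ell_p$ norms satisfy the second condition. By Puiseux's theorem, so do all semialgebraic norms.

A tame kernel is analytic off the diagonal exactly when $\varphi$ is analytic on $(0,\infty)$ and the norm is analytic off the origin. For the nontrivial direction, restrict the kernel to a ray, then invert $\varphi$ near a point where $\varphi'\ne0$.

We use two properties of tame functions. A *singular power* is a function $\psi(t)=b_\pm|t|^\alpha$ for $\pm t>0$, with $\alpha>0$, that is not a polynomial.

- **(T1)** Each function $f(t_0\pm z)$ extends holomorphically and boundedly to a half disc $\{\operatorname{Re}z>0,\ |z|<\rho\}$, and tends to $f(t_0)$ as $z\to0$. In particular, singular points are isolated.
- **(T2)** If $f$ is not analytic at an interior point $t_0$, then $f(t_0+t)=P(t)+\psi(t)+o(|t|^\alpha)$ for a polynomial $P$ and a singular power $\psi$ of degree $\alpha$.

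Property (T1) follows from the series. For (T2), order the terms on both sides by exponent, which is possible because the exponents form a discrete set. Take the first exponent whose two-sided term is not a polynomial. If there is none, $f$ is analytic at $t_0$.

Our hardness assumption is due to Ancona et al. [4]. We state it for randomized algorithms.

**Hypothesis 5.2 ($k$-Cycle).** For every $\gamma>0$ there is $k$ such that no algorithm detects a $k$-cycle in directed graphs with $m$ edges in time $O(m^{2-\gamma})$.

In the rest of this section, implied constants may depend on $k$, $\sigma$ and the kernel.

### 5.2. From likelihoods to cyclic sums

Fix $k\ge3$ and centers $c_1,\dots,c_k$ in the interior of $\Omega$, not necessarily distinct. Let $\mathcal P_1,\dots,\mathcal P_k$ be lists of $m$ points in total, with $\mathcal P_i$ within $O(m^{-3})$ of $c_i$. For $p\in\mathcal P_i$ and $p'\in\mathcal P_j$, put

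$$D(p,p')=\kappa(p,p')-\kappa(c_i,c_j)=O(m^{-3}).$$

Define

$$\mathcal H=\sum_{p_1\in\mathcal P_1,\dots,p_k\in\mathcal P_k}\ \sum_{C}\ \prod_{\{i,j\}\in C}D(p_i,p_j),$$

where $C$ runs over the undirected Hamiltonian cycles on $\{1,\dots,k\}$.

**Lemma 5.3.** For fixed $a>0$, one can obtain $\mathcal H$ within $O(m^{-a})$ from $O(1)$ values of $\mathcal L$. Each uses between $m$ and $O(m)$ nodes, a $0/1$ vector $y$, and accuracy $m^{-a-2k}$.

*Proof.* Fix an integer $J\ge\max(k,a)$. For $t\in\{1,\dots,J+1\}^k$, use as nodes $t_i$ copies of each point of $\mathcal P_i$. Then

$$A=\sigma^2I+D_t+Z\Gamma Z^T,$$

where the $k$ columns of $Z$ indicate the lists, $\Gamma_{ij}=\kappa(c_i,c_j)$, and $D_t$ is $D$ with repeated rows and columns.

The value of $\mathcal L$ at $y=0$ gives $\log\det A$. Its values at the columns of $Z$ and their pairwise sums then give $Z^TA^{-1}Z$. Moreover,

$$\det(\sigma^2I+D_t)=\det A\cdot\det(I-\Gamma Z^TA^{-1}Z).$$

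The last matrix has order $k$ and entries $O(m)$. Its determinant is positive, with reciprocal

$$\det\big(I+\Gamma Z^T(\sigma^2I+D_t)^{-1}Z\big)=O(m^k).$$

We therefore obtain, within $O(m^{-a})$, the value of

$$\log\det(I+\sigma^{-2}D_t)=\sum_{j\ge1}\frac{(-1)^{j-1}}{j\sigma^{2j}}\operatorname{tr}(D_t^j).$$

The $j$th term is a homogeneous polynomial of degree $j$ in $t$, bounded by $(Cm^{-2})^j$ for a constant $C$. The terms with $j>J$ sum to $O(m^{-a})$. Interpolation on the fixed grid of values of $t$ thus gives the coefficient of $t_1\cdots t_k$ within $O(m^{-a})$.

Each Hamiltonian cycle occurs $2k$ times in $\operatorname{tr}(D_t^k)$, so this coefficient is $2(-1)^{k-1}\sigma^{-2k}\mathcal H$. ∎

### 5.3. Encoding a graph

Let $k$ be divisible by four, with indices taken modulo $k$. A *layered graph* has disjoint vertex sets $\mathcal V_1,\dots,\mathcal V_k$ and edge sets $\mathcal E_l\subseteq\mathcal V_l\times\mathcal V_{l+1}$, with $m$ edges in total. Put $W=2m$. Discard isolated vertices and label the others by distinct integers in $[1,W]$.

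Given centers $c_l$ and short vectors $a_l\in\mathbb R^2$, represent an edge $e=(e^-,e^+)\in\mathcal E_l$ by the point

$$p_l(e,s)=c_l+(We^-+s)\,a_l+We^+a_{l+1}.\tag{5.1}$$

The offset $s$ ranges over a fixed finite set $\mathcal S_l\subset\mathbb Z+\frac12$. For edges $e_l\in\mathcal E_l$ and $i\ne j$, write

$$D_{ij}(s_i,s_j)=D\big(p_i(e_i,s_i),\,p_j(e_j,s_j)\big).$$

The ordered pair $(i,j)$ is a *link* if $j=i+1$ and $e_i^+=e_j^-$.

A function of the offsets is *flat in $s_j$* if, for all values of the other offsets, it is the restriction to $\mathcal S_j$ of a function that is holomorphic and $O(1)$ on a disc $|s_j|\le cW$. Here $c>0$ is a constant. Sums and products of boundedly many flat functions are flat.

**Lemma 5.4.** Let $\kappa$ be tame and not analytic off the diagonal. If the norm is analytic, assume that $\Omega$ contains a $\|\cdot\|$-ball whose radius is a positive singular point of $\varphi$.

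Then there are centers $c_l$, vectors $a_l=O(W^{-5})$, exponents $\alpha_l>0$ and singular powers $\psi_l$ with the following properties. Only the $a_l$ depend on $W$, and the $\alpha_l$ are bounded in terms of the kernel alone. For any fixed sets $\mathcal S_l$, uniformly over the edges as $W\to\infty$:

- **(G1)** $D_{ij}$ is flat in $s_j$ unless $(i,j)$ is a link.
- **(G2)** If $(i,j)$ is a link, then $D_{ij}=P_j+T_j$, where $P_j$ is flat in each variable and $T_j=W^{-\alpha_j}(\psi_j(s_j)+o(1))$.

*Proof.* See Appendix A.1. ∎

### 5.4. The dichotomy

**Theorem 5.5.** Let $\kappa$ be a tame kernel and let $\sigma>0$ be fixed.

**(a)** Suppose $\kappa$ is analytic off the diagonal. Then, on every square and for every $c$, $\mathcal L$ can be computed within $n^{-c}$ in deterministic time $n\log^{O(1)}n$.

**(b)** Suppose it is not, and let $\Omega$ be as in Lemma 5.4. If the norm is not analytic off the origin, this allows every square. There is a constant $C$, depending only on $\kappa$, with the following property. For every fixed $k$, directed $k$-cycle detection on $m$ edges reduces deterministically, in time $m\log^{O(1)}m$, to $O(\log m)$ evaluations of $\mathcal L$. Each has $n=O(m)$ nodes in $\Omega$, with $O(\log n)$-bit coordinates, and accuracy $n^{-Ck}$.

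Consequently, in case (b) and under Hypothesis 5.2, for every $\gamma>0$ there is $c$ such that accuracy $n^{-c}$ cannot be reached in time $O(n^{2-\gamma})$.

*Proof.* (a) The norm extends holomorphically to a neighborhood of the unit circle. By homogeneity it extends to $|z-u|\le c_1|u|$ for all real $u\ne0$, and there it differs from $\|u\|$ by $O(|z-u|)$.

Since $\varphi$ is Lipschitz, all exponents in the expansion of $\varphi-1$ at zero are at least one. By (T1) and compactness, $\varphi$ extends to the discs $|z-t|\le c_2t$, for $t>0$ in any bounded range, with $\varphi(z)-1=O(t)$. After rescaling the square, Assumption 2.1 holds with constants independent of $n$. Apply Theorem 4.1.

(b) Color coding [2] reduces $k$-cycle detection deterministically to $O(\log m)$ layered instances. Inserting up to three layers joined by matchings makes the length divisible by four. Instances of bounded size are solved directly. So consider a large layered graph, and apply Lemma 5.4.

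Put $\alpha=\sum_l\alpha_l=O(k)$ and $r=\lceil\alpha\rceil+k+2$. Choose $s_l^0\in\mathbb Z+\frac12$ such that the functional

$$\Delta_lf=\sum_{i=0}^r(-1)^i\binom ri f(s_l^0+i)$$

does not vanish on $\psi_l$. If no such choice existed, $\psi_l$ would agree with a polynomial on $\mathbb Z+\frac12$. Comparing growth at $\pm\infty$ would then show that $\psi_l$ is a polynomial.

Let $\mathcal S_l=\{s_l^0,\dots,s_l^0+r\}$. By Cauchy's estimate for the $r$th derivative, $\Delta_lf=O(W^{-r})$ whenever $f$ is flat in $s_l$.

Let $\mathcal H(s)$ be the cyclic sum for the lists $\mathcal P_l=\{p_l(e,s_l):e\in\mathcal E_l\}$, and put

$$\mathcal H^*=\Delta_1\cdots\Delta_k\mathcal H=\sum_{e_1,\dots,e_k}\sum_C\Delta_1\cdots\Delta_k\prod_{\{i,j\}\in C}D_{ij}.$$

Consider one summand. Suppose that, for some $j$, the pair $(j-1,j)$ is not a link or is not an edge of $C$. By (G1) the product is flat in $s_j$, so the summand is $O(W^{-r})$.

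Otherwise $C=(1,2,\dots,k)$, and $e_1,\dots,e_k$ form a cycle of the graph. Expand the product as $\prod_j(P_j+T_j)$. Since $(j+1,j)$ is not a link, both $P_{j+1}$ and $T_{j+1}$ are flat in $s_j$. Every term containing some $P_j$ is therefore flat in $s_j$ and contributes $O(W^{-r})$. The remaining term $\prod_jT_j$ contributes $W^{-\alpha}(\mu+o(1))$, where $\mu=\prod_j\Delta_j\psi_j\ne0$.

If the graph has $z$ cycles of length $k$, we conclude that

$$\mathcal H^*=z\,W^{-\alpha}(\mu+o(1))+O(W^{-\lceil\alpha\rceil-2}).$$

Lemma 5.3, with $a=\lceil\alpha\rceil+2$, gives $\mathcal H^*$ to the accuracy of the error term from $O(1)$ likelihood values. Comparing its modulus with $W^{-\lceil\alpha\rceil-1}$ decides whether $z=0$.

Finally, $\kappa$ is Lipschitz and $A\succeq\sigma^2I$. Moving all nodes by at most $\eta$ changes $\mathcal L$ by $n^{O(1)}\eta$. The coordinates may thus be rounded to $O(k\log n)$ bits, and the nodes may also be made distinct. ∎

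Case (b) contains every compactly supported tame kernel, including the spherical and Wendland kernels with a fixed support radius. It also contains every tame kernel that is a function of the $\ell_1$ distance.

### 5.5. The $\ell_p$ exponential kernels

The function $\exp(-\|u\|)$ is positive definite for every norm on $\mathbb R^2$ [15].

**Corollary 5.6.** Fix rational $\ell,\sigma>0$, and let $p\ge1$ be rational or infinite. Consider $\kappa(x,x')=\exp(-\|x-x'\|_p/\ell)$ on the unit square, with accuracy $n^{-c}$.

(i) If $p$ is an even integer, deterministic time $n\log^{O(1)}n$ suffices for every $c$.

(ii) Otherwise, randomized time $n^2\log^{O(1)}n$ suffices for every $c$. Under Hypothesis 5.2, no exponent below two works for all $c$.

*Proof.* The expansion $(1+|t|^p)^{1/p}=1+|t|^p/p+\cdots$ shows that the norm is singular on the axes unless $p$ is an even integer. For even $p$ it is analytic off the origin, and for $p=\infty$ its unit ball has corners. Apply Theorem 5.5. The quadratic algorithm is given in Appendix A.2. ∎

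**Remark 5.7.** In case (ii) the difficulty lies in the determinant. The condition number of $A$ is $O(n)$ and matrix-vector products are quasi-linear. Chebyshev iteration therefore computes $y^TA^{-1}y$ in time $n^{3/2}\log^{O(1)}n$.

## 6. Concluding remarks

For tame planar kernels at fixed noise, and under the $k$-Cycle Hypothesis, accurate likelihood evaluation is quasi-linear on every square exactly when the kernel is analytic off the diagonal. In the worst case, then, no better permutation or matrix format can remove the difficulty that [16] observed for the $\ell_1$ distance.

Three questions remain. 1) Our algorithm uses a Lipschitz bound, and we have not classified rougher kernels. 2) For compactly supported kernels we have no matching quadratic upper bound. 3) For the hard kernels, the trade-off between time and moderate accuracy is undetermined.

## Appendix A. Theoretical analysis

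### A.1. Proof of Lemma 5.4

Throughout, $u=p_j(e_j,s_j)-p_i(e_i,s_i)$.

**Case 1: the norm is not analytic.** We alternate between the singular direction of the norm and the singularity of the kernel at the origin.

We first claim that

$$\varphi(t)=1-bt^\beta(1+o(1)),\qquad b\ne0,\quad0<\beta<2.\tag{A.1}$$

Otherwise tameness gives $1-\varphi(t)=O(t^2)$. By Bochner's theorem and Fatou's lemma, the spectral measure then has finite second moments. So $\lim_{t\to0}(1-\varphi(t\|u\|))/t^2$ is a quadratic form in $u$, which is nonzero because $\kappa$ is nonconstant. This limit is a multiple of $\|u\|^2$. The norm then comes from an inner product and is analytic, a contradiction.

Choose a basis $w,v$, with $\|v\|=1$, such that $g(t)=\|v+tw\|$ is not analytic at zero. For $u=u_1w+u_2v$ with $u_2\neq0$,

$$\varphi(\|u\|)=\varphi\big(|u_2|\,g(u_1/u_2)\big).\tag{A.2}$$

Fix an interior point $o$ of $\Omega$. For $l=1,\dots,k$, set

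$$c_l=o+\lceil l/2\rceil\theta v,\qquad a_l=\begin{cases}W^{-8}w,&l\text{ odd},\\ W^{-5}v,&l\text{ even}.\end{cases}$$

The constant $\theta>0$ is small enough that the centers are interior to $\Omega$, that $k\theta$ is below the radius in (T1) for $\varphi$ at zero, and that $\varphi'\ne0$ on $(0,k\theta]$.

*Verification of (G1).* The $w$-coordinate in (5.1) carries a label from $\mathcal V_l$ when $l$ is odd, and from $\mathcal V_{l+1}$ when $l$ is even. Hence $|u_1|\ge W^{-7}/2$, unless the two indices form a link $(l-1,l)$ with $l$ odd. In that case $|u_1|=W^{-8}|s_l|>0$.

Two centers coincide only for indices $l-1,l$ with $l$ even. Hence $|u_2|\ge W^{-4}/2$, unless these indices form a link. In that case $|u_2|=W^{-5}|s_l|\ge W^{-5}/2$. Since $u_1=O(W^{-6})$, we always have $u_1/u_2=O(1/W)$.

Suppose $(i,j)$ is not a link. The offset $s_j$ moves only $u_1$ if $j$ is odd, and only $u_2$ if $j$ is even. For complex $|s_j|\le cW$, the bounds above show that this coordinate changes by a factor $1+O(c)$. For small $c$, the ratio $u_1/u_2$ stays in a half disc on which $g$ extends and equals $1+o(1)$. The argument of $\varphi$ in (A.2), with $|u_2|$ continued as $\pm u_2$, then stays in its own half disc. This proves (G1).

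*Verification of (G2), $j$ even.* Here $\|u\|=W^{-5}|s_j|(1+o(1))$. By (A.1) we may take $P_j=0$, $\alpha_j=5\beta$ and $\psi_j(s)=-b|s|^\beta$.

*Verification of (G2), $j$ odd.* Write $c_j-c_{j-1}=\theta_jv$, where $\theta_j\ne0$. Then $u_1=W^{-8}s_j$ and $u_2=\theta_j+O(W^{-3})$. By (T2), $g(t)=P(t)+\psi(t)+o(|t|^{\alpha_0})$, where $\psi$ has degree $\alpha_0$. Put

$$P_j=\varphi\big(|u_2|P(u_1/u_2)\big)-\varphi(|\theta_j|).$$

This function extends holomorphically to a fixed neighborhood of $(0,\theta_j)$, so it is flat in both offsets. The mean value theorem gives

$$D_{ij}-P_j=W^{-8\alpha_0}\big(\varphi'(|\theta_j|)\,|\theta_j|\,\psi(s_j/\theta_j)+o(1)\big),$$

which has the required form.

**Case 2: the norm is analytic and $\varphi$ is singular at some $r_0>0$.** We place the centers at the corners of a rhombus of side $r_0$.

The unit circle contains no segment, since otherwise an analytic function $t\mapsto\|v+tw\|$ would be constant. So the norm is strictly convex.

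Take distinct, sufficiently close vectors $v,w$ of norm $r_0$ with rational directions. By strict convexity, the gradients of the norm at $v$ and $w$ are linearly independent, and $\|v+w\|<2r_0$. Singular points of $\varphi$ are isolated, so $\varphi$ is analytic at $\|v+w\|$ and at $\|v-w\|$.

Let the steps $d_l=c_l-c_{l-1}$ run periodically through $v,w,-v,-w$. The rhombus fits in an open ball of radius $r_0$. Let $n_l$ be the gradient of the norm at $d_l$, so that $n_{l+2}=-n_l$. Define $a_l$ by

$$n_l\cdot a_l=W^{-5},\qquad n_{l+1}\cdot a_l=0 .$$

Then $n_l\cdot a_{l\pm1}=0$ and $a_{l+4}=a_l$. Up to exchanging $i$ and $j$, there are three possibilities.

*If $j\equiv i+2\pmod4$,* then $u$ is within $O(W^{-3})$ of one of $\pm v\pm w$, where the kernel is analytic. So $D_{ij}$ is flat in both offsets.

*If $j\equiv i\pmod4$,* the labels differ. At zero offsets, $|u|$ therefore lies between constant multiples of $W^{-4}$ and $W^{-3}$. Complex offsets of size $cW$ change $u$ by $O(c|u|)$. The holomorphic extension of the norm stays in the half disc of $\varphi$ at zero, so $D_{ij}$ is flat in both offsets.

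*If $j\equiv i+1\pmod4$,* Taylor expansion at $d_j$ gives, for complex offsets of size at most $W$,

$$\|u\|-r_0=W^{-5}\big(W(e_j^--e_i^+)+s_j+O(1/W)\big).\tag{A.3}$$

Suppose first that $e_j^-\ne e_i^+$. For offsets of size at most $W/2$, the right side is small and its real part has a fixed sign. By (T1), $D_{ij}$ is flat in both offsets.

Otherwise $(i,j)$ is a link. Since $|s_j|\ge\frac12$ on $\mathcal S_j$, the same argument gives flatness in $s_i$. This completes (G1).

For (G2), write $\varphi(r_0+t)=P(t)+\psi(t)+o(|t|^{\alpha_0})$ and put $P_j=P(\|u\|-r_0)-\varphi(r_0)$. This function is holomorphic near $d_j$, hence flat in both offsets. By (A.3),

$$D_{ij}-P_j=W^{-5\alpha_0}(\psi(s_j)+o(1)).$$

In both cases, Definition 5.1 makes the centers and the vectors $a_l$ efficiently computable. ∎

### A.2. The quadratic algorithm in Corollary 5.6

A linear change of variables turns $p=\infty$ into $p=1$, so let $p<\infty$. Take $L=C\log n$ with $C$ large.

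*Matrix-vector products.* In one coordinate, partition pairs of points into interacting pairs of dyadic intervals and equal or touching pairs at level $L$. On the latter, replace the coordinate difference by zero.

Take the product of the two partitions. Each node belongs to $O(L^2)$ rectangles, each with $O(1)$ partners. The function $\exp(-(z_1^p+z_2^p)^{1/p}/\ell)$ is holomorphic and bounded by one for $|\arg z_i|<\pi/(2p)$. Chebyshev interpolation of degree $O(L)$ on each block therefore has error $O(2^{-L})$. This gives a symmetric matrix $B$ within $O(n2^{-L})$ of $K/\sigma^2$ that can be applied in time $\tilde O(n)$.

*Eigenvalue decay.* Divide the domain into at most $j$ cells of diameter $O(j^{-1/2})$. Since $\kappa$ is Lipschitz, the compression of $K$ to the orthogonal complement of the cell indicators has trace $O(nj^{-1/2})$. Its decreasing eigenvalues thus satisfy $\sum_{i>j}\lambda_i(K)=O(nj^{-1/2})$, and so $\lambda_j(K)=O(nj^{-3/2})$.

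*Deflation.* Let $\Psi$ be the thin orthonormal QR factor of $B\Xi$, where $\Xi$ is an $n\times2\rho$ standard Gaussian matrix, and let $\Pi=I-\Psi\Psi^T$. Writing $s_j$ for the singular values of $B$, Theorem 10.6 of [14] gives

$$\mathbb E\|\Pi B\|_2\le\Big(1+\sqrt{\tfrac{\rho}{\rho-1}}\Big)s_{\rho+1}+e\sqrt{2/\rho}\,\Big(\sum_{j>\rho}s_j^2\Big)^{1/2}=O(n\rho^{-3/2}).$$

For a suitable $\rho=O(n^{2/3})$, Markov's inequality gives $\|\Pi B\|_2\le\frac12$ with probability at least $0.9$. Then Lemma 3.2 applies.

*Cost.* Evaluate the traces in (3.2) by (3.4), with $B$ in place of $E$. The values $\operatorname{tr}(B^j)$, $j\le L$, cost $\tilde O(n^2)$ by applying $B$ repeatedly to all unit vectors.

What remains is $L^{O(1)}$ products and factorizations of matrices of size at most $n\times2\rho$. With fast matrix multiplication [9] and stable fast QR factorization [10], these cost $\tilde O(n\rho^{1.38})=\tilde O(n^{1.92})$. All intermediate norms are $2^{O(L^2)}$ and the truncated matrix $S$ satisfies $S\succeq I/4$. As in Section 4.2, $L^{O(1)}$ bits suffice. ∎
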